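# A short convergence proof for an inexact proximal point method in generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short convergence proof for the inexact proximal point method of Strodiot, Crouzeix, Ferland and Nguyen for generalized fractional programs on a closed convex set. Suppose that the denominators are bounded above along the iterates, that the weights stay between two positive constants, and that the proximal parameters have a divergent sum. Then the computed values decrease to the optimal value, which need not be finite or attained. The proof rests on one inequality and dispenses with the original requirement that the parameters be bounded or nondecreasing. The same inequality gives convergence of the iterates when a solution exists and the parameters are bounded. For iterates converging to a solution under quadratic growth, we also give short proofs of the linear rate (parameters bounded away from zero) and of the superlinear rate (strong approximations, weights proportional to the denominators, parameters tending to infinity).

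**Keywords** Fractional programming · Dinkelbach algorithms · Proximal point methods · Bundle methods

**AMS Classification** 90C32 · 90C25

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f_i,g_i:X\to\mathbb R$, $1\le i\le p$, be continuous with $g_i>0$. We are concerned with the problem

$$(P)\qquad \lambda^*=\inf_{x\in X}\lambda(x),\qquad\text{where }\ \lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}.$$

The value $\lambda^*$ may be $-\infty$, and the solution set $X^*$ may be empty.

The Dinkelbach-type algorithms of Crouzeix, Ferland and Schaible [5,6] associate with a point $x^k\in X$ and weights $w_i^k>0$ the value $\lambda_k=\lambda(x^k)$ and the function

$$F_k(x)=\max_{1\le i\le p}\frac{f_i(x)-\lambda_kg_i(x)}{w_i^k},\tag{1}$$

which they minimize to obtain $x^{k+1}$. Gugat [8] and Roubi [9] regularized this subproblem with a proximal term $\|x-x^k\|^2/(2\alpha_k)$. Strodiot, Crouzeix, Ferland and Nguyen [11] made the step implementable by replacing $F_k$ with a convex lower model, accepted through the serious-step test of bundle methods. Related algorithms were studied later in [1,2].

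The main result of [11], its Theorem 2.1, states that $\lambda_k\to\lambda^*$ under three hypotheses:

- the numbers $g_i(x^k)$ and $w_i^k$ stay between two positive constants;
- $\sum\alpha_k=+\infty$;
- the sequence $\{\alpha_k\}$ is bounded or nondecreasing.

Its proof first establishes the convergence of a series of linearization errors and squared steps. It then shows that $\limsup_k F_k(x)\ge0$ for each $x\in X$, by a separate argument for each alternative in the third hypothesis, and finally translates this into a statement on $\lambda(x)$.

Here we show that the series and the separate cases can be avoided. The error made at step $k$ is at most a constant times $\lambda_k-\lambda_{k+1}$. If $\{\lambda_k\}$ stalled above the value of some point $x$, this error would tend to zero, while $F_k(x)$ would stay below a negative constant. Every late step would then lower $\|x^k-x\|^2$ by at least a fixed multiple of $\alpha_k$, which is impossible. This argument needs neither the third hypothesis nor the positive lower bound on $g_i(x^k)$.

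The ingredients are classical. Following the distance to a point better than all the iterates is the technique used by Correa and Lemaréchal [4] in convex minimization, and [11] also draws on it. Comparisons between $F_k(x)$ and $\lambda(x)-\lambda_k$ go back to [5,6] and are used throughout [11]. An inequality of the same shape as our (6) appears in Boţ and Csetnek [3, proof of Theorem 7], for a different algorithm applied to one ratio with a smooth concave denominator. Our contribution is the direct way of combining them. We know of no earlier proof of the theorem simpler than that of [11], although we have not been able to consult the full texts of [1,2].

Section 2 describes the method and proves the convergence of $\{\lambda_k\}$ and $\{x^k\}$. Section 3 treats the rates, and Sect. 4 contains some closing comments. No result from the literature is used in the proofs.

## 2 The inexact proximal point method and its convergence

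We begin with the models and the algorithm of [11]. Fix $c\in(0,1)$.

**Definition 2.1** Let $\varphi_k:X\to\mathbb R$ be convex with $\varphi_k\le F_k$ on $X$, and let $x^{k+1}$ solve

$$(AP_k)\qquad \min_{x\in X}\Big\{\varphi_k(x)+\frac1{2\alpha_k}\|x-x^k\|^2\Big\}.$$

The function $\varphi_k$ is called a *$c$-approximation* of $F_k$ at $x^k$ if

$$F_k(x^{k+1})\le c\,\varphi_k(x^{k+1}).\tag{2}$$

**Algorithm 2.1**

0. Take $x^0\in X$ and put $k=0$.
1. Put $\lambda_k=\lambda(x^k)$ and select $w^k>0$ and $\alpha_k>0$. Find a $c$-approximation $\varphi_k$ of $F_k$ at $x^k$, with $x^{k+1}$ the solution of $(AP_k)$. Increase $k$ by one and repeat this step.

In [11] the functions $f_i-\lambda g_i$ are supposed convex for $\lambda\in[\lambda^*,\lambda_0]$. This ensures that Step 1 can be carried out, for instance with $\varphi_k=F_k$. We consider any infinite sequence generated by the algorithm, and we use only the convexity of the models $\varphi_k$.

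Our basic assumption is the following.

**(A)** There are positive constants $\gamma,\underline w,\overline w$ such that $g_i(x^k)\le\gamma$ and $\underline w\le w_i^k\le\overline w$ for all $i$ and $k$.

The first lemma records two elementary facts, which depend on neither (2) nor (A).

**Lemma 2.1** *Let $x\in X$. There is a number $\theta_k(x)$ between $\min_i g_i(x)/w_i^k$ and $\max_i g_i(x)/w_i^k$ such that*

$$F_k(x)=\theta_k(x)\,(\lambda(x)-\lambda_k).\tag{3}$$

*Moreover,*

$$\varphi_k(x^{k+1})\le\varphi_k(x)+\alpha_k^{-1}\langle x^{k+1}-x^k,\,x-x^{k+1}\rangle.\tag{4}$$

*Proof* Let $j$ attain the maximum defining $\lambda(x)$, and let $l$ attain the maximum in (1). Then

$$\frac{g_j(x)}{w_j^k}(\lambda(x)-\lambda_k)\le F_k(x)\le\frac{g_l(x)}{w_l^k}(\lambda(x)-\lambda_k),$$

which gives (3). Inequality (4) is the optimality condition of $(AP_k)$: compare $x^{k+1}$ with $x^{k+1}+t(x-x^{k+1})$, use the convexity of $\varphi_k$, divide by $t$ and let $t\downarrow0$. □

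Under (A), put $a(x)=\min_i g_i(x)/\overline w>0$ and $b=\gamma/(c\underline w)$. By (3),

$$\varphi_k(x)\le F_k(x)\le-a(x)\,(\lambda_k-\lambda(x))\qquad\text{whenever }\lambda(x)\le\lambda_k.\tag{5}$$

**Lemma 2.2** *Under (A), the sequence $\{\lambda_k\}$ is nonincreasing, and for all $x\in X$ and all $k$,*

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\alpha_k\big[\varphi_k(x)+b(\lambda_k-\lambda_{k+1})\big].\tag{6}$$

*Proof* Since $F_k(x^{k+1})\le c\varphi_k(x^{k+1})\le cF_k(x^{k+1})$ and $c<1$, we have $F_k(x^{k+1})\le0$. So $\lambda_{k+1}\le\lambda_k$ by (3). Then (2), (3) and (A) give

$$-\varphi_k(x^{k+1})\le c^{-1}\theta_k(x^{k+1})(\lambda_k-\lambda_{k+1})\le b(\lambda_k-\lambda_{k+1}).$$

On the other hand, expanding $\|x^k-x\|^2$ about $x^{k+1}$ and using (4), we get

$$\|x^{k+1}-x\|^2-\|x^k-x\|^2\le-2\langle x^{k+1}-x^k,\,x-x^{k+1}\rangle\le2\alpha_k\big[\varphi_k(x)-\varphi_k(x^{k+1})\big].$$

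The two estimates yield (6). □

The main theorem, which contains [11, Theorem 2.1], follows at once.

**Theorem 2.1** *If (A) holds and $\sum_k\alpha_k=+\infty$, then the sequence $\{\lambda_k\}$ generated by Algorithm 2.1 is nonincreasing and converges to $\lambda^*$.*

*Proof* By Lemma 2.2, $\{\lambda_k\}$ decreases to some $\hat\lambda\ge\lambda^*$. Suppose that $\hat\lambda>\lambda^*$, and take $x\in X$ with $\lambda(x)<\hat\lambda$. Put $\varepsilon=a(x)(\hat\lambda-\lambda(x))>0$, so that $\varphi_k(x)\le-\varepsilon$ for all $k$ by (5). As $\hat\lambda$ is finite, $b(\lambda_k-\lambda_{k+1})\le\varepsilon/2$ for all large $k$. For these $k$, (6) gives

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-\varepsilon\alpha_k.$$

Hence $\|x^k-x\|^2\to-\infty$, which is absurd. □

The condition on $\sum\alpha_k$ cannot be dropped. For $X=\mathbb R$, $p=1$, $f_1(x)=x$, $g_1=w_1^k=1$ and $\varphi_k=F_k$, we have $\lambda^*=-\infty$ and $\lambda_{k+1}=\lambda_k-\alpha_k$.

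Inequality (6) also gives the convergence of the iterates [11, Theorem 2.2].

**Theorem 2.2** *Under the assumptions of Theorem 2.1,*

*(i) all limit points of $\{x^k\}$ belong to $X^*$;*

*(ii) if moreover $X^*\ne\emptyset$ and $\alpha_k\le\overline\alpha$ for all $k$, then $\{x^k\}$ converges to a point of $X^*$.*

*Proof* Part (i) follows from Theorem 2.1, since $X$ is closed and $\lambda(\cdot)$ is continuous. For (ii), let $x\in X^*$. Then $\varphi_k(x)\le0$ by (5), so (6) shows that

$$V_k(x)=\|x^k-x\|^2+2\overline\alpha b\,(\lambda_k-\lambda^*)$$

is nonincreasing in $k$. Thus $\{x^k\}$ is bounded and has a limit point $x^*$, which lies in $X^*$ by (i). The nonincreasing sequence $\{V_k(x^*)\}$ tends to zero along a subsequence. It therefore tends to zero, and $x^k\to x^*$. □

## 3 Rate of convergence

As in [11], the rates are obtained for iterates converging to a point $x^*\in X^*$, under the growth condition of Roubi [9]:

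**(H)** There are $\delta,\kappa>0$ such that $\max_i\{f_i(x)-\lambda^*g_i(x)\}\ge\kappa\operatorname{dist}(x,X^*)^2$ for all $x\in X$ with $\operatorname{dist}(x,X^*)<\delta$.

Suppose that (A) and (H) hold and that $x^k\to x^*\in X^*$. Write $\Delta_k=\lambda_k-\lambda^*$, and let $\tilde x^k$ be a point of the closed set $X^*$ nearest to $x^k$. Then $\tilde x^k\to x^*$. Since $f_i(x^k)-\lambda^*g_i(x^k)\le\Delta_kg_i(x^k)\le\gamma\Delta_k$, condition (H) gives

$$\|\tilde x^k-x^k\|^2\le(\gamma/\kappa)\,\Delta_k\qquad\text{for all large }k.\tag{7}$$

The next theorem contains [11, Theorem 2.3], where $\alpha_k$ has to be sufficiently large. We remove that restriction by taking a test point on the segment $[x^k,\tilde x^k]$, a standard device for bundle methods in convex minimization (see [7,10]).

**Theorem 3.1** *Suppose that (A) and (H) hold, that $x^k\to x^*\in X^*$, and that $\alpha_k\ge\underline\alpha>0$ for all $k$. Then there is $q<1$ such that $\Delta_{k+1}\le q\Delta_k$ for all large $k$.*

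*Proof* Since $a(\tilde x^k)\to a(x^*)>0$, the number $\mu=\inf_k a(\tilde x^k)$ is positive. Let $t\in(0,1]$ and $x=x^k+t(\tilde x^k-x^k)$. By convexity and (5),

$$\varphi_k(x)\le(1-t)\varphi_k(x^k)+t\varphi_k(\tilde x^k)\le-t\mu\Delta_k.$$

The right-hand side of (6) is nonnegative, so (7) gives, for large $k$,

$$b\,\Delta_{k+1}\le\Big(b-t\mu+\frac{t^2\gamma}{2\kappa\underline\alpha}\Big)\Delta_k.$$

With $t=\min\{1,\mu\kappa\underline\alpha/\gamma\}$, we obtain the result with $q=1-t\mu/(2b)$. □

If $X^*\neq\emptyset$ and $\{\alpha_k\}$ is also bounded above, the convergence of $\{x^k\}$ need not be assumed, since it follows from Theorem 2.2.

For the superlinear rate, a second acceptance test is introduced in [11].

**Definition 3.1** Let $\varphi_k$ and $x^{k+1}$ be as in the first sentence of Definition 2.1, and put $d^k=x^{k+1}-x^k$. The function $\varphi_k$ is called a *strong $c$-approximation* of $F_k$ at $x^k$ if

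$$F_k(x^{k+1})-\varphi_k(x^{k+1})\le(1-c)\,\alpha_k^{-1}\|d^k\|^2.\tag{8}$$

Taking $x=x^k$ in (4) and using $\varphi_k(x^k)\le F_k(x^k)=0$, we find $\alpha_k^{-1}\|d^k\|^2\le-\varphi_k(x^{k+1})$. Hence (8) implies (2), as noted in [11], and the preceding results apply to strong $c$-approximations.

Our last theorem is [11, Theorem 2.4], with any $c\in(0,1)$ in place of $c>1/2$. The proof follows the plan used there, with a completion of the square to cover small $c$.

**Theorem 3.2** *Suppose that (H) holds, that $x^k\to x^*\in X^*$, and that every $\varphi_k$ is a strong $c$-approximation. If $\alpha_k\to+\infty$ and $w_i^k=\beta g_i(x^k)$ for a fixed $\beta>0$, then $\Delta_{k+1}\le q_k\Delta_k$ for all large $k$, with $q_k\to0$.*

*Proof* Since $g_i(x^k)\to g_i(x^*)>0$, assumption (A) holds, and so does (7). Adding (8) to (4) with $x=\tilde x^k$, we get

$$F_k(x^{k+1})\le F_k(\tilde x^k)+\frac{\langle d^k,\tilde x^k-x^k\rangle-c\|d^k\|^2}{\alpha_k}\le F_k(\tilde x^k)+\frac{\|\tilde x^k-x^k\|^2}{4c\alpha_k}.$$

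By (3) and (7), it follows that for large $k$

$$\theta_k(x^{k+1})\,\Delta_{k+1}\le\Big[\theta_k(x^{k+1})-\theta_k(\tilde x^k)+\frac{\gamma}{4c\kappa\alpha_k}\Big]\Delta_k.$$

The points $x^k$, $x^{k+1}$ and $\tilde x^k$ all tend to $x^*$. By Lemma 2.1, both $\theta_k(x^{k+1})$ and $\theta_k(\tilde x^k)$ therefore tend to $1/\beta$. The bracket thus tends to zero, and the result follows. □

## 4 Conclusions and perspectives

The convergence of the method of [11] reduces to inequality (6), in which the gain $\varphi_k(x)$ and the error $b(\lambda_k-\lambda_{k+1})$ carry the same factor $\alpha_k$. The two terms can be compared before anything is summed. This is why, under (A), the divergence of $\sum\alpha_k$ is the only condition on the parameters needed for $\lambda_k\to\lambda^*$.

We have not revisited the construction of piecewise linear models, for which we refer to [11, Sect. 3]. As in that paper, the convergence of $\{x^k\}$ is proved only for bounded parameters, so it remains a hypothesis in Theorem 3.2. It would be interesting to know when it holds automatically for $\alpha_k\to+\infty$.

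## References

1. Addoune, S., Boufi, K., Roubi, A.: Proximal bundle algorithms for nonlinearly constrained convex minimax fractional programs. J. Optim. Theory Appl. **179**, 212–239 (2018)
2. Addoune, S., El Haffari, M., Roubi, A.: A proximal point algorithm for generalized fractional programs. Optimization **66**, 1495–1517 (2017)
3. Boţ, R.I., Csetnek, E.R.: Proximal-gradient algorithms for fractional programming. arXiv:1601.08166 (2016)
4. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
5. Crouzeix, J.P., Ferland, J.A., Schaible, S.: An algorithm for generalized fractional programs. J. Optim. Theory Appl. **47**, 35–49 (1985)
6. Crouzeix, J.P., Ferland, J.A., Schaible, S.: A note on an algorithm for generalized fractional programs. J. Optim. Theory Appl. **50**, 183–187 (1986)
7. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. arXiv:2105.07874 (2021)
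8. Gugat, M.: Prox-regularization methods for generalized fractional programming. J. Optim. Theory Appl. **99**, 691–722 (1998)
9. Roubi, A.: Convergence of prox-regularization methods for generalized fractional programming. RAIRO Oper. Res. **36**, 73–94 (2002)
10. Ruszczyński, A.: Nonlinear Optimization. Princeton University Press, Princeton (2006)
11. Strodiot, J.J., Crouzeix, J.P., Ferland, J.A., Nguyen, V.H.: An inexact proximal point method for solving generalized fractional programs. J. Glob. Optim. (2008). doi:10.1007/s10898-007-9270-x
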